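\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S_p^{n-1}}
\newcommand{\LS}{\mathrm{LS}_q}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf i}

\title[Partition norms and $\LS$-inequalities]{Higher order concentration with partition norms\\ under $\LS$-inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60E15, 46B09}
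\keywords{Concentration of measure, logarithmic Sobolev inequality, injective tensor norm, mutual information, $\ell_p^n$-sphere}

\begin{document}

\begin{abstract}
Let $2\le p<\infty$ and $q=p/(p-1)$. G\"otze and Sambale proved higher order concentration bounds for measures on $\R^n$ with an $\LS$-inequality, assuming control of the averaged operator norms of all intermediate derivatives. We extend their theorem to an inequality of Adamczak--Wolff type, in which the intermediate derivatives enter through their means only. These means and the highest derivative are measured in $\ell_p$ partition norms. For polynomials the bound on the $r$-th moment is dimension-free, and each of its terms is necessary and optimal up to a power of $\log r$. For general smooth functions it holds with powers of $\log n$ instead. The main step is a Poincar\'e inequality for tensor-valued maps. We also prove an $\LS$-inequality of the optimal order in $n$ for the surface measure on the $\ell_p^n$-sphere, which answers a question of G\"otze and Sambale.
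\end{abstract}

\maketitle

\section{Introduction}

\subsection{Higher order concentration}
A probability measure $\mu$ on $\R^n$ satisfies $\LS(\sigma^q)$ if
\begin{equation}\label{LSq}
\Ent_\mu(|g|^q)\le\sigma^q\int|\nabla g|_q^q\,d\mu
\end{equation}
for all locally Lipschitz $g$. These inequalities were studied in \cite{BL00,BZ05}. They give tails of order $e^{-c(t/\sigma)^p}$ for functions which are $1$-Lipschitz in the $\ell_p^n$-norm, $p=q/(q-1)$. The standard examples are the measure $\mathcal N_p$ with density proportional to $e^{-|x|_p^p/p}$ and the cone measure on the $\ell_p^n$-sphere.

G\"otze and Sambale \cite[Th.~3.2]{GS24} went beyond Lipschitz functions, following the treatment of the case $p=2$ in \cite{BGS19}. They showed that under \eqref{LSq} every $\mathcal C^d$-function $f$ with mean zero satisfies
\begin{equation}\label{GS}
\mu(|f|\ge t)\le2\exp\Big\{-\frac{c_{p,d}}{\sigma^p}\min\Big(\min_{k<d}\Big(\frac t{\|f^{(k)}\|_{\op,q}}\Big)^{p/k},\Big(\frac t{\|f^{(d)}\|_{\op,\infty}}\Big)^{p/d}\Big)\Big\}.
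\end{equation}
Here $\|f^{(k)}\|_{\op,r}$ is the $L^r(\mu)$-norm of the norm of $f^{(k)}(x)$ as a $k$-linear form on $\ell_p^n$. In \cite[Th.~2.2]{Sam25} the $L^q$-norms were lowered to $L^1$-norms. For polynomials, a bound of a similar kind is \cite[Th.~3.10]{ABW17}.

To apply these results, one has to know the expected injective norms of $d-1$ random tensors, whose entries are dependent and nonlinear in $x$. For $d=2$ an entrywise Poincar\'e inequality suffices, and leads to a Hanson--Wright inequality \cite[Prop.~3.4]{GS24}. For $d\ge3$ the same argument multiplies the $\ell_q$-norm of $f^{(d)}$ by $r^{(d-1)/p}$ in the bound for the $r$-th moment. As we shall see, the correct power is $r^{1/p}$.

For $p=2$ this difficulty was resolved by Adamczak and Wolff \cite{AW15}. In their inequality the intermediate derivatives appear only through the deterministic tensors $\E f^{(k)}$, measured in a family of norms indexed by partitions. The proof compares $f$ with Gaussian chaoses and then applies Lata{\l}a's theorem \cite{Lat06}. The comparison was extended to modified log-Sobolev inequalities in \cite{ABW17}, and moment estimates of every order for chaoses in independent symmetric variables with log-concave tails have recently been obtained by Meller \cite{Mel26}.

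This route is not available under \eqref{LSq} with $p>2$. It requires the norm of the gradient to be comparable with a moment of a linear form in independent variables. However, $|(1,\dots,1)|_q=n^{1/q}$, while the moments of a centered i.i.d.\ sum grow like $\sqrt n$. Nor can one fall back on the Euclidean theory. If $Y\sim\mathcal N_p$ is real, the law of $n^{-1/p}(Y,\dots,Y)$ satisfies \eqref{LSq} uniformly in $n$, and has variance of order $n^{1-2/p}$ in the diagonal direction.

\subsection{Results and overview}
We prove an inequality of Adamczak--Wolff type, up to logarithmic factors, from \eqref{LSq} alone. For a polynomial $f$ of degree at most $d$ and $r\ge2$ it reads
\begin{equation}\label{poly}
\|f-\E f\|_r\le C_{p,d}\sum_{k=1}^d\sigma^k\sum_{\J\in P_k}r^{|\J|/p}\,\log^{k-|\J|}(er)\,|\E f^{(k)}|_\J ,
\end{equation}
where $P_k$ is the set of partitions of $\{1,\dots,k\}$ and $|\cdot|_\J$ is the injective $\ell_p$-norm associated with $\J$. The range of interest is $p>2$, $d\ge3$. For $p=2$ or $d\le2$, \eqref{poly} holds without the logarithms by the arguments of \cite{AW15,GS24}. We do not know whether they can be removed in general.

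The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:main} \emph{Partition norm bounds} contains the main result, Theorem \ref{thm:main}. It applies to $\mathcal C^d$-functions and includes both \eqref{poly} and, up to the constant, \eqref{GS}. For functions other than polynomials, either $\log(er)$ is replaced by $\log(en)$ or one further term appears. It rests on Theorem \ref{thm:tensor}, which bounds the averaged operator norms in \eqref{GS}.
\item In Section \ref{sec:opt} \emph{Optimality of the levels}, we show that no type of partition can be omitted from \eqref{poly} and that none of the exponents $|\J|/p$ can be lowered.
\item Section \ref{sec:sph} \emph{The surface measure on $\ell_p^n$-spheres} establishes \eqref{LSq} with $\sigma=C_pn^{-1/p}$ for the surface measure, a question left open in \cite{GS24}. Our bounds therefore hold for both classical measures on the sphere.
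\end{itemize}
An elementary entropy estimate is proved in the appendix.

\textbf{General convention.} We always have $2\le p<\infty$ and $1/p+1/q=1$. The letters $c,C$ denote positive constants which depend at most on $p$ and on the order ($d$ or $k$), and which may change between occurrences. Subscripts make the dependence explicit.

\section{Partition norm bounds}\label{sec:main}

\subsection{General setting and results}
For a locally Lipschitz function $g$, the expression $|\nabla g|_q$ in \eqref{LSq} stands for
\[
\Gamma(g)(x):=\limsup_{y\to x}\frac{|g(x)-g(y)|}{|x-y|_p},
\]
and $\Ent_\mu(u)=\E u\log u-\E u\log\E u$. Unless stated otherwise, $\E$ and $\|\cdot\|_r$ refer to $\mu$. By \cite[Th.~2.1]{BZ05} for $r=q$ and \cite[Th.~6.1]{Bob10} for $r>q$, inequality \eqref{LSq} implies
\begin{equation}\label{mom}
\|g-\E g\|_r\le C_p\,\sigma r^{1/p}\|\Gamma(g)\|_r,\qquad r\ge q,
\end{equation}
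for integrable, locally Lipschitz $g$; see also \cite[Sect.~3]{GS24}.

A tensor $A=(a_\ii)\in\R^{I_1\times\dots\times I_k}$ of order $k$, with finite index sets $I_l$, is identified with a $k$-linear form. We put
\[
|A|_\op:=\sup\{A(v_1,\dots,v_k)\colon|v_l|_p\le1\},\qquad|A|_q:=\Big(\sum_\ii|a_\ii|^q\Big)^{1/q}.
\]
For $\J\in P_k$, let $A^\J$ be the tensor of order $|\J|$ obtained by reading the indices in each block of $\J$ as a single index. The \emph{partition norms} are
\[
|A|_\J:=|A^\J|_\op=\sup\Big\{\sum_\ii a_\ii\prod_{J\in\J}v^J_{\ii_J}\colon|v^J|_p\le1\text{ for all }J\in\J\Big\}.
\]
Merging blocks does not decrease the norm, so $|A|_\op\le|A|_\J\le|A|_q$. For $p=2$ these are the norms of \cite{Lat06,AW15}. We abbreviate
\[
M_{r,\Lambda}(A):=\sum_{\J\in P_k}r^{|\J|/p}\Lambda^{k-|\J|}|A|_\J .
\]
Finally, for a tensor-valued function $F$ on $\R^n$ we write
\[
\|F\|_{\op,r}:=\||F|_\op\|_r,\qquad H(F):=\Big(\sum_\ii\|F_\ii\|_{2q}^q\Big)^{1/q}.
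\]

\subsubsection{Concentration results}
The parameter $m$ in the next theorem is the order up to which the operator norms of \eqref{GS} are eliminated.

\begin{theorem}\label{thm:main}
Let $\mu$ satisfy $\LS(\sigma^q)$, and let $f\colon\R^n\to\R$ be a $\mathcal C^d$-function which lies in $L^q(\mu)$ together with its partial derivatives up to order $d$. For $r\ge2$ and $1\le m\le d$, set
\begin{align*}
B_m(\Lambda):={}&\sum_{k=1}^{m-1}\sigma^kM_{r,\Lambda}(\E f^{(k)})+\sigma^m\|M_{r,\Lambda}(f^{(m)})\|_q\\
&+\sum_{k=m+1}^{d-1}\sigma^kr^{k/p}\|f^{(k)}\|_{\op,1}+\sigma^dr^{d/p}\|f^{(d)}\|_{\op,r}.
\end{align*}
\begin{enumerate}
\item We have $\|f-\E f\|_r\le C_{p,d}\,B_m(\log(en))$.
\item We have the dimension-free bound
\[
\|f-\E f\|_r\le C_{p,d}\big(B_m(\log(er))+\sigma^mH(f^{(m)})\big).
\]
\item If $f$ is a polynomial of degree at most $d$, then \eqref{poly} holds.
\end{enumerate}
\end{theorem}

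For $m=1$ no logarithm occurs, and (1) gives back \eqref{GS} up to the constant. The bounds for larger $m$ are obtained by estimating the operator norms in $B_1$. Their point is that those norms need no longer be known. For $m=d$ all of them have disappeared, and we obtain the following tail bound.

\begin{corollary}\label{cor:tail}
In the setting of Theorem \ref{thm:main}, define for $\J\in P_k$
\[
a_{k,\J}:=\begin{cases}|\E f^{(k)}|_\J,&k<d,\\ \||f^{(d)}|_\J\|_q,&k=d,\ |\J|<d,\\ \|f^{(d)}\|_{\op,\infty},&k=|\J|=d.\end{cases}
\]
Then, for any $t>0$,
\[
\mu(|f-\E f|\ge t)\le2\exp\Big\{-c_{p,d}\min_{k\le d}\,\min_{\J\in P_k}\Big(\frac t{\sigma^k\log^{k-|\J|}(en)\,a_{k,\J}}\Big)^{p/|\J|}\Big\}.
\]
\end{corollary}

Only the smallest norm of $f^{(d)}$ has to be bounded uniformly, and the level $t^{p/d}$ carries no logarithm. As an illustration of \eqref{poly}, let $f$ be a cubic polynomial with $\E f^{(k)}=0$ for $k\le2$, and put $A=f^{(3)}$. Then
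\[
\|f\|_r\le C_p\sigma^3\big(r^{1/p}\log^2(er)|A|_q+r^{2/p}\log(er)|A|_{\{1,2\},\{3\}}+r^{3/p}|A|_\op\big).
\]
Combining \eqref{GS} with the entrywise Poincar\'e inequality gives $r^{2/p}|A|_q$ in place of the first two terms.

\subsubsection{A Poincar\'e inequality for tensors}
For $\eps>0$ and $A$ of order $k$, let
\[
[A]_\eps:=\sum_{\J\in P_k}\eps^{k-|\J|}|A|_\J,\qquad\text{so that}\qquad M_{r,\Lambda}(A)=r^{k/p}[A]_{\Lambda r^{-1/p}}.
\]
This norm dominates $|A|_\op$. Comparing the sums term by term, we see that
\begin{equation}\label{merge}
\eps^{k-|\J|}[A^\J]_\eps\le[A]_\eps,\qquad[A(\cdot,\dots,\cdot,v)]_\eps\le|v|_p\,[A]_\eps .
\end{equation}
If $F$ takes values in the tensors of order $k$, then $\nabla F=(\partial_iF_\ii)$ is regarded as a tensor of order $k+1$ with last index $i$.

\begin{theorem}\label{thm:tensor}
Let $\mu$ satisfy $\LS(\sigma^q)$, and let $F\colon\R^n\to\R^{I_1\times\dots\times I_k}$ be a $\mu$-integrable $\mathcal C^1$-map. For any $\eps>0$ and any integer $L\ge1$,
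\begin{equation}\label{tensor}
\|[F-\E F]_\eps\|_q\le C_{p,k}\Big(\frac{\sigma L}\eps\|[\nabla F]_\eps\|_q+2^{-L/4}H(F-\E F)\Big).
\end{equation}
If $2^L\ge|I_1|\cdots|I_k|$, the last term may be omitted.
\end{theorem}

Injective $\ell_p$-norms of linear tensor series with independent Gaussian or subgaussian coefficients were estimated in \cite{BGJLR24,Ade25}. In Theorem \ref{thm:tensor}, neither linearity nor independence is assumed.

\subsection{Methods of the proof}
We borrow from Aden-Ali \cite{Ade25} the idea of replacing the maximizers in $|F|_\op$ by unbiased random vectors of small relative entropy; it is also used in \cite{Mel26}. We take these vectors to be sparse averages, as in Maurey's empirical method \cite{Pis81}. Such vectors have heavy tails, and we can only control their $q$-th moments. Moreover, since $F$ is nonlinear, the argument passes through laws under which the samples are dependent. The two lemmas below are designed for this situation.

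\subsubsection{Sample splitting}
The first lemma bounds multilinear forms in dependent samples. One half of the sample selects a norming functional, which is then evaluated on the other half. In this lemma, expectations refer to the underlying probability space.

\begin{lemma}\label{lem:split}
Let $k\ge0$, $N\ge1$ and $0<\eps\le1$. Let $\xi_{l,j}$, $l\le k$, $j\le N$, be random vectors in $\R^{I_l}$ with finitely many values, and denote by $\E_{l,j}$ the conditional expectation given all of them except $\xi_{l,j}$. Assume that
\begin{equation}\label{dom}
|\E_{l,j}\xi_{l,j}|_p\le1,\qquad\E_{l,j}|\langle a,\xi_{l,j}\rangle|^q\le\eps^qN^{q-1}|a|_q^q\quad\text{for all }a\in\R^{I_l}.
\end{equation}
Put $X_l:=N^{-1}\sum_j\xi_{l,j}$. Then every tensor $B\in\R^{I_1\times\dots\times I_{k+1}}$ satisfies
\[
\big\||B(X_1,\dots,X_k,\cdot)|_q\big\|_q\le C_k[B]_\eps .
\]
\end{lemma}

\begin{proof}
We prove this by induction, with $C_0=1$ and $C_k=2^{k+3}C_{k-1}$. The case $k=0$ is trivial. Let $k\ge1$, and note that \eqref{dom} passes to subfamilies by the tower property.

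\emph{Step 1.} We claim that every tensor $A$ of order $k$ satisfies
\begin{equation}\label{scalar}
\|A(X_1,\dots,X_k)\|_q\le5C_{k-1}[A]_\eps .
\end{equation}
Let $a:=A(X_1,\dots,X_{k-1},\cdot)$. Write $\langle a,\xi_{k,j}\rangle=b_j+D_j$, where $b_j$ is the conditional expectation given all $\xi_{l,j'}$ with $l<k$ and $\xi_{k,1},\dots,\xi_{k,j-1}$. By \eqref{dom},
\[
|b_j|\le|a|_q,\qquad\E|D_j|^q\le2^q\eps^qN^{q-1}\E|a|_q^q .
\]
The $D_j$ are martingale differences, so $\E|\sum_jD_j|^q\le2\sum_j\E|D_j|^q$ by the von Bahr--Esseen inequality \cite{BE65}. Hence $\|\langle a,X_k\rangle\|_q\le(1+4\eps)\||a|_q\|_q$, and \eqref{scalar} follows from the induction hypothesis.

\emph{Step 2.} Let $\delta_{l,j}$ be independent symmetric signs, independent of the $\xi_{l,j}$. Set
\[
Y_l:=\frac1N\sum_j\delta_{l,j}\xi_{l,j},\qquad X_l^\pm:=X_l\pm Y_l=\frac2N\sum_{j\colon\delta_{l,j}=\pm1}\xi_{l,j}.
\]
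Let $V:=B(X_1,\dots,X_k,\cdot)$ and $V^\pm:=B(X_1^\pm,\dots,X_k^\pm,\cdot)$. For $\emptyset\ne S\subset\{1,\dots,k\}$, let $V_S$ arise from $V$ by replacing $X_l$ with $Y_l$ for $l\in S$. Then $V^\pm-V=\sum_S(\pm1)^{|S|}V_S$.

Each coordinate of $V_S$ is a linear combination of orthonormal products of signs. Since $q\le2$, its $L^q$-norm with respect to the signs is at most the $\ell_2$-norm of the coefficients, and hence at most their $\ell_q$-norm. Therefore
\[
\E|V_S|_q^q\le N^{-q|S|}\sum_{(j_l)_{l\in S}}\E\big|B\big((\xi_{l,j_l})_{l\in S},(X_l)_{l\notin S},\cdot\big)\big|_q^q .
\]
Let $B^S$ be the tensor obtained from $B$ by merging the indices in $S\cup\{k+1\}$ into one last index. We apply the second condition in \eqref{dom} once for each $l\in S$. As the sum has $N^{|S|}$ terms, the powers of $N$ cancel. By the induction hypothesis and \eqref{merge},
\begin{equation}\label{VS}
\||V_S|_q\|_q\le\eps^{|S|}\big\||B^S((X_l)_{l\notin S},\cdot)|_q\big\|_q\le C_{k-1}\eps^{|S|}[B^S]_\eps\le C_{k-1}[B]_\eps .
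\end{equation}

\emph{Step 3.} Choose $v=v(V^+)$ with $|v|_p\le1$ and $\langle v,V^+\rangle=|V^+|_q$. Then
\[
|V|_q\le|\langle v,V^-\rangle|+|V^+-V^-|_q+|V^+-V|_q\le|\langle v,V^-\rangle|+3\sum_S|V_S|_q .
\]
Condition on the signs and on all $\xi_{l,j}$ with $\delta_{l,j}=1$. This fixes $v$. Under the conditional law, the family $\xi_{l,j}\mathbf 1_{\{\delta_{l,j}=-1\}}$ still satisfies \eqref{dom}, because \eqref{dom} conditions on all other vectors. We apply \eqref{scalar} to this family and to $A=B(\cdot,\dots,\cdot,v)$. In view of \eqref{merge}, this gives $\|\langle v,V^-\rangle\|_q\le5\cdot2^kC_{k-1}[B]_\eps$. Together with \eqref{VS}, the induction is complete.
\end{proof}

\subsubsection{An information inequality}
Let $W$ be a finite set. We call a set $\D$ of probability vectors on $W$ a \emph{ratio class} if it is defined by finitely many constraints
\begin{equation}\label{ratio}
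\rho(u_e)\le t_e\,\rho(v_e)\qquad(u_e\ne v_e\in W,\ t_e>0),
\end{equation}
and if some strictly positive probability vector $\rho^0$ satisfies all of them strictly. A \emph{kernel} is a measurable map $\rho\colon x\mapsto\rho_x$ from $\R^n$ to $\D$. Its mutual information is
\[
\I(\rho):=\sum_{w\in W}\Ent_\mu(\rho_\cdot(w)).
\]
Let $D(\cdot\|\cdot)$ denote relative entropy and put $\bar\rho:=\int\rho_x\,d\mu$. For every strictly positive probability vector $Q$,
\begin{equation}\label{golden}
\int D(\rho_x\|Q)\,d\mu=\I(\rho)+D(\bar\rho\|Q).
\end{equation}

The next lemma is in the spirit of the information bounds of \cite{RZ16}. It needs no exponential moments, and the gradients are averaged only over laws in $\D$. The proof uses the log-Sobolev inequality to bound mutual information by Fisher information (cf.\ \cite{ALPC19}) within an iteration of Blahut--Arimoto type \cite{Bla72}. Constraints like \eqref{ratio} are familiar from differential privacy \cite{DMNS06}. Here their role is to preserve an $L^q$-bound for the derivative of the Gibbs map.

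\begin{lemma}\label{lem:info}
Let $\mu$ satisfy $\LS(\sigma^q)$, let $\D$ be a ratio class, and let $g_w$, $w\in W$, be integrable $\mathcal C^1$-functions with mean zero. Assume that
\[
G(x):=\max_{\tau\in\D}\Big(\sum_w\tau(w)|\nabla g_w(x)|_q^q\Big)^{1/q}
\]
lies in $L^q(\mu)$. Then every kernel $\rho$ satisfies
\[
\mathcal A(\rho):=\int\sum_w\rho_x(w)g_w(x)\,d\mu(x)\le12p\,\sigma\,\I(\rho)^{1/p}\|G\|_q .
\]
\end{lemma}

\begin{proof}
Fix $K>2\sigma\|G\|_q$. We show that, whenever $R>0$ and $\I(\rho)\le R$, there is a kernel $\rho'$ with
\begin{equation}\label{halve}
\I(\rho')\le R/2,\qquad\mathcal A(\rho')\ge\mathcal A(\rho)-4K(R/2)^{1/p}.
\end{equation}

\emph{Step 1: construction of $\rho'$.} The function
\[
\beta(\tau):=-\sum_e\sqrt{\tau(u_e)\big(t_e\tau(v_e)-\tau(u_e)\big)}
\]
is continuous, convex and nonpositive on $\D$. By \eqref{golden}, we can choose a strictly positive $Q$ close to $\bar\rho$ and a small $\kappa>0$ such that
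\[
\int D(\rho_x\|Q)\,d\mu+\kappa\max_\D|\beta|\le2R .
\]
Put $\Phi:=D(\cdot\|Q)+\kappa\beta$, $\lambda:=(R/2)^{1/q}/K$ and $g:=(g_w)_w$. Let $\rho'_x$ be the unique minimizer over $\D$ of the strictly convex function $\Phi(\tau)-\lambda\langle\tau,g(x)\rangle$. Comparing $\rho'_x$ with $\rho_x$ and integrating, we get $\mathcal A(\rho')\ge\mathcal A(\rho)-2R/\lambda$. This is the second part of \eqref{halve}.

\emph{Step 2: regularity.} Move from $\rho'_x$ towards $\rho^0$ along a segment. Every summand of $\Phi$ is convex on this segment, so its initial slope lies in $[-\infty,\infty)$. If a coordinate of $\rho'_x$ vanished, an entropy term would have slope $-\infty$. If all coordinates were positive and a constraint held with equality, a term of $\beta$ would have slope $-\infty$. Both contradict minimality. So $\rho'_x$ lies in the region where $\Phi$ is smooth with positive definite Hessian. By the implicit function theorem, $x\mapsto\rho'_x$ is of class $\mathcal C^1$, and
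\begin{equation}\label{lagrange}
\nabla\Phi(\rho'_x)=\lambda g(x)+\alpha(x)(1,\dots,1)
\end{equation}
with a real $\mathcal C^1$-function $\alpha$.

\emph{Step 3: the derivative.} Fix $x$ and $i\le n$, and write $\tau:=\rho'_x$ and $\eta(w):=\partial_i\log\rho'_x(w)$. Each summand of $\beta$ is a convex, $1$-homogeneous function of two variables. Its Hessian is thus positive semidefinite and annihilates $(\tau(u_e),\tau(v_e))$. Differentiate \eqref{lagrange} and take the inner product with $(\tau(w)\zeta(w))_w$, where $\zeta\in\R^W$ is arbitrary. We obtain
\[
\sum_w\tau\eta\zeta+\sum_e\gamma_e\big(\eta(u_e)-\eta(v_e)\big)\big(\zeta(u_e)-\zeta(v_e)\big)=\sum_w\tau\,(\lambda\partial_ig+\partial_i\alpha)\,\zeta
\]
with numbers $\gamma_e\ge0$ which do not depend on $\zeta$. Since $\sum_w\tau\eta=0$, the choice $\zeta\equiv1$ gives $\partial_i\alpha=-\lambda\langle\tau,\partial_ig\rangle$. Next take $\zeta=\mathrm{sign}(\eta)|\eta|^{q-1}$. This is an increasing function of $\eta$, so the sum over $e$ is nonnegative. H\"older's inequality yields
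\[
\|\eta\|_{L^q(\tau)}\le2\lambda\|\partial_ig\|_{L^q(\tau)} .
\]
We now apply \eqref{LSq} to $x\mapsto\rho'_x(w)^{1/q}$ and sum over $w$:
\[
\I(\rho')\le\frac{\sigma^q}{q^q}\int\sum_w\rho'_x(w)|\nabla\log\rho'_x(w)|_q^q\,d\mu\le(2\sigma\lambda\|G\|_q)^q\le R/2 .
\]
This proves \eqref{halve}.

\emph{Step 4: iteration.} Fix $R>\I(\rho)$. Repeated use of \eqref{halve} produces kernels $\rho^j$ with $\I(\rho^j)\le2^{-j}R$ and
\[
\mathcal A(\rho)\le\mathcal A(\rho^j)+\frac{4KR^{1/p}}{2^{1/p}-1}\le\mathcal A(\rho^j)+6pKR^{1/p}.
\]
As the $g_w$ are centered, $\mathcal A(\rho^j)=\sum_w\int(\rho^j_x(w)-\bar\rho^j(w))g_w\,d\mu$. The differences in this formula are bounded by $1$, and they tend to $0$ in measure by Pinsker's inequality. Hence $\mathcal A(\rho^j)\to0$ by dominated convergence. It remains to let $R\downarrow\I(\rho)$ and $K\downarrow2\sigma\|G\|_q$.
\end{proof}

\subsection{Proofs}

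\begin{proof}[Proof of Theorem \ref{thm:tensor}]
We may assume that $\E F=0$ and $\|[\nabla F]_\eps\|_q<\infty$. If $\eps\ge1$, we apply \eqref{mom} with $r=q$ to each entry and find
\[
\|[F]_\eps\|_q\le C\eps^{k-1}\||F|_q\|_q\le C\sigma\eps^{k-1}\||\nabla F|_q\|_q\le C\sigma\eps^{-1}\|[\nabla F]_\eps\|_q .
\]
So let $\eps<1$. It suffices to bound $\E|F|_\op$ by the right-hand side of \eqref{tensor}. Indeed, $\Gamma(|F|_\op)\le|\nabla F|_\op\le[\nabla F]_\eps$ by the triangle inequality, so \eqref{mom} gives the same bound for $\|F\|_{\op,q}$. We then apply that bound to each $F^\J$, multiply by $\eps^{k-|\J|}\le1$, and sum over $\J$ using \eqref{merge}.

Let $\pi_l$ be any strictly positive probability vector on $I_l$, and define
\[
T_l:=\{v\in\R^{I_l}\colon|v|_p\le1,\ |v_i|^p\le2^L\pi_l(i)\text{ for all }i\},\qquad F^*:=\max_{v_l\in T_l}F(v_1,\dots,v_k).
\]
In Steps 1--3 we prove that
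\begin{equation}\label{core}
\E F^*\le C\,\frac{\sigma L}\eps\,\|[\nabla F]_\eps\|_q .
\end{equation}

\emph{Step 1: the ratio class.} Let $N:=\lceil L^{p-1}\eps^{-p}\rceil$, so that
\begin{equation}\label{N}
L\le\eps^qN^{q-1},\qquad(NL)^{1/p}\le2L/\eps .
\end{equation}
Let the alphabet $Z_l$ consist of a blank symbol $o$ and of all triples $z=(i,s,\pm)$ with $i\in I_l$ and $s\in\{0,\dots,L\}$. With $e_i$ the standard basis vectors, put
\[
t_z:=2^s\pi_l(i),\qquad\xi(z):=\pm t_z^{-1/q}e_i,\qquad\xi(o):=0 .
\]
Let $W:=Z_1^N\times\dots\times Z_k^N$. For $w=(w_{l,j})\in W$, set
\[
X_l(w):=\frac1N\sum_j\xi(w_{l,j}),\qquad g_w(x):=F(x)\big(X_1(w),\dots,X_k(w)\big).
\]
Let $\D$ be the set of all laws $\tau$ on $W$ such that $\tau(w)\le t_z\tau(w')$ whenever $w'$ arises from $w$ by replacing one entry $z\ne o$ with $o$. This is a ratio class: for $\rho^0$, take a product law under which each non-blank symbol has a sufficiently small positive probability.

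\emph{Step 2: the gradient.} Let $w$ have law $\tau\in\D$, and let $P$ be the conditional law of $w_{l,j}$ given the other entries. Then $P(z)\le t_z$ for $z\ne o$. Thus, by \eqref{N},
\[
\sum_zP(z)|\langle a,\xi(z)\rangle|^q\le2(L+1)|a|_q^q\le4\eps^qN^{q-1}|a|_q^q .
\]
To bound the conditional mean, let $P_i$ be the total $P$-mass of the symbols $(i,s,\pm)$. If $P_i>0$, we split these symbols according to the size of $t_z$ and sum a geometric series. The $i$-th coordinate of $\sum_zP(z)\xi(z)$ then has modulus at most
\[
\sum_{z=(i,s,\pm)\colon t_z\le P_i}t_z^{1/p}+P_i^{-1/q}P_i\le C_pP_i^{1/p}.
\]
Since $\sum_iP_i\le1$, the conditional mean has $\ell_p$-norm at most $C_p$. After division by a constant depending on $p$, the vectors $\xi(w_{l,j})$ therefore satisfy \eqref{dom}. Now $\nabla g_w(x)=\nabla F(x)(X_1(w),\dots,X_k(w),\cdot)$. By Lemma \ref{lem:split}, the function $G$ of Lemma \ref{lem:info} satisfies
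\begin{equation}\label{G}
G(x)\le C[\nabla F(x)]_\eps .
\end{equation}

\emph{Step 3: the kernel.} Let $v\in T_l$. For each $i$ with $v_i\ne0$, let $s_i\in\{0,\dots,L\}$ be minimal with $|v_i|^p\le2^{s_i}\pi_l(i)$, and put $z_i:=(i,s_i,\mathrm{sign}\,v_i)$. Then $t_{z_i}\le\pi_l(i)+2|v_i|^p$, so $\sum_it_{z_i}\le3$. Define a law $P_v$ on $Z_l$ by
\[
P_v(z_i):=\tfrac16|v_i|\,t_{z_i}^{1/q}\le\tfrac16t_{z_i},
\]
and give the remaining mass, which is at least $1/2$, to $o$. We have
\begin{equation}\label{Pv}
\sum_zP_v(z)\xi(z)=v/6,\qquad P_v(z)\le t_zP_v(o)\quad(z\ne o).
\end{equation}
Moreover, let $Q_l$ be the law with $Q_l(o)=1/2$ and $Q_l(i,s,\pm)=\pi_l(i)/(4L+4)$. Then $P_v\le2^L(L+1)Q_l\le4^LQ_l$.

Choose maximizers $v_l(x)\in T_l$ for $F^*(x)$ measurably, and set
\[
\rho_x:=P_{v_1(x)}^{\otimes N}\otimes\dots\otimes P_{v_k(x)}^{\otimes N}.
\]
By \eqref{Pv} we have $\rho_x\in\D$ and, using multilinearity, $\mathcal A(\rho)=6^{-k}\E F^*$. Formula \eqref{golden} with $Q=\bigotimes_lQ_l^{\otimes N}$ shows that $\I(\rho)\le kNL\log4$. Now \eqref{core} follows from Lemma \ref{lem:info}, \eqref{G} and \eqref{N}.

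\emph{Step 4: choice of $\pi_l$.} If $2^L\ge|I_1|\cdots|I_k|$, take each $\pi_l$ uniform. Then $T_l$ is the whole unit ball and $F^*=|F|_\op$, so there is no remainder.

In general we may assume $0<H:=H(F)<\infty$, and we take
\[
\pi_l(i):=\frac1{2|I_l|}+\frac1{2H^q}\sum_{\ii\colon i_l=i}\|F_\ii\|_{2q}^q .
\]
The functions $u_{l,i}:=\sum_{\ii\colon i_l=i}|F_\ii|^q$ satisfy $\|u_{l,i}\|_2\le2H^q\pi_l(i)$. Hence $U_l:=(\sum_iu_{l,i}^2/\pi_l(i))^{1/2}$ satisfies $\|U_l\|_2\le2H^q$.

Let $|v_1|_p,\dots,|v_k|_p\le1$. The set $S_l:=\{i\colon|v_{l,i}|^p>2^L\pi_l(i)\}$ has $\pi_l(S_l)\le2^{-L}$. By the H\"older and Cauchy--Schwarz inequalities, setting $v_l$ equal to zero on $S_l$ changes $F(v_1,\dots,v_k)$ by at most
\[
\Big(\sum_{i\in S_l}u_{l,i}\Big)^{1/q}\le(2^{-L/2}U_l)^{1/q}.
\]
Doing this for $l=1,\dots,k$ in turn leads to vectors in $T_l$. Consequently $\E|F|_\op\le\E F^*+2k\,2^{-L/4}H$, and \eqref{core} completes the proof.
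\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin as in \cite{GS24,Sam25}. Since $\Gamma(|f^{(k)}|_\op)\le|f^{(k+1)}|_\op$, repeated use of \eqref{mom} gives
\begin{equation}\label{iter}
\|f-\E f\|_r\le C\sum_{k=1}^{d-1}\sigma^kr^{k/p}\|f^{(k)}\|_{\op,1}+C\sigma^dr^{d/p}\|f^{(d)}\|_{\op,r}.
\end{equation}
Let $L\ge1$ be an integer and $\eps:=Lr^{-1/p}$. The $k$-th term of the sum is at most
\[
b_k:=\sigma^kr^{k/p}\|[f^{(k)}]_\eps\|_q=\sigma^k\|M_{r,L}(f^{(k)})\|_q .
\]
Write $H_k:=H(f^{(k)}-\E f^{(k)})$. As $L/\eps=r^{1/p}$, Theorem \ref{thm:tensor} yields, for $k<m$,
\begin{equation}\label{rec}
b_k\le\sigma^kM_{r,L}(\E f^{(k)})+Cb_{k+1}+C\sigma^kr^{k/p}2^{-L/4}H_k .
\end{equation}

For (1), take $L:=\lceil d\log_2(en)\rceil$. Then the last term of \eqref{rec} is absent, so $b_k\le CB_m(L)\le CB_m(\log(en))$ for $k\le m$. We insert this into \eqref{iter}.

For (2), take $L:=\lceil4d\log_2(er)\rceil$, so that $r^{k/p}2^{-L/4}\le1$. By \eqref{mom} and the triangle inequality in $L^2$, every entry $g$ of $f^{(k)}$, $k<m$, satisfies
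\[
\|g-\E g\|_{2q}^q\le C\sigma^q\Big\|\sum_i|\partial_ig|^q\Big\|_2\le C\sigma^q\sum_i\|\partial_ig\|_{2q}^q .
\]
Thus $H_k\le C\sigma H(f^{(k+1)})\le C\sigma(|\E f^{(k+1)}|_q+H_{k+1})$, and therefore
\[
\sigma^kH_k\le C\sum_{k<j<m}\sigma^j|\E f^{(j)}|_q+C\sigma^mH(f^{(m)}).
\]
Since $|A|_q\le M_{r,L}(A)$, the sum is at most $CB_m(L)$. Hence (2) follows from \eqref{rec} and \eqref{iter}.

Finally, (3) is the case $m=d$ of (2). Here $f^{(d)}$ is constant, and both $H(f^{(d)})=|f^{(d)}|_q$ and $r^{d/p}|f^{(d)}|_\op$ are at most $M_{r,\log(er)}(f^{(d)})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Let $\eta$ denote the double minimum, and put $r:=c\eta$ with a small constant $c$. If $r\ge2$, Theorem \ref{thm:main} (1) with $m=d$ gives $e\|f-\E f\|_r\le t$. By Markov's inequality, the probability in question is at most $e^{-r}$. In all cases it is therefore at most $2\cdot2^{-r/2}$.
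\end{proof}

\section{Optimality of the levels}\label{sec:opt}

For a particular measure, \eqref{poly} may be far from an equality; linear functions under $\mathcal N_p$ with $p>2$ already show this. Within the class of measures satisfying \eqref{LSq}, however, each of its terms is needed. As derivatives are symmetric tensors, $|f^{(d)}|_\J$ depends only on the \emph{type} of $\J$, that is, on the multiset of its block sizes.

\begin{proposition}\label{prop:opt}
Let $d\ge1$, $\J\in P_d$ and $r\ge2$. There exist $n$, a measure $\mu$ on $\R^n$ satisfying $\LS(C_{p,d})$, and a nonzero homogeneous polynomial $f$ of degree $d$ with $\E f^{(k)}=0$ for $0\le k<d$, such that $A:=f^{(d)}$ has the following properties.
\begin{enumerate}
\item $\|f\|_r\ge c_{p,d}\,r^{|\J|/p}|A|_\J$.
\item $r^{|\K|/p}|A|_\K\le d!\,r^{(|\J|-1)/p}|A|_\J$ for every $\K\in P_d$ whose type differs from that of $\J$.
\end{enumerate}
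\end{proposition}

As $r\to\infty$, the terms of \eqref{poly} of all other types are thus negligible compared with $\|f\|_r$, even with their logarithms. So the terms of the type of $\J$ can neither be dropped nor be given a smaller power of $r$.

\begin{proof}
Let $K\ge r^d$ be a large integer and $n:=dK$, with coordinates $x_{i,l}$, $i\le K$, $l\le d$. Put
\[
f:=\prod_{J\in\J}f_J,\qquad f_J:=\sum_{i=1}^K\prod_{l\in J}x_{i,l}.
\]
Let $\chi(s):=\max(-1,\min(s,1))$, and pick an element $l_J$ in each block $J$. Given independent real $\mathcal N_p$-variables $Y_J$ and $Z_{i,l}$, let $\mu$ be the law of the vector with coordinates
\[
x_{i,l}=\chi(Z_{i,l})\quad(l\in J\setminus\{l_J\}),\qquad x_{i,l_J}=\chi(K^{-1/p}Y_J)\prod_{l\in J\setminus\{l_J\}}\chi(Z_{i,l}).
\]
The map $(Y,Z)\mapsto x$ is $2d$-Lipschitz for the $\ell_p$-norms. The measure $\mathcal N_p$ satisfies $\LS(C_p)$ in every dimension (\cite{BL00}, see also \cite[Prop.~3.1]{GS24}). Hence $\mu$ satisfies $\LS(C_{p,d})$.

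The coordinates belonging to different blocks are independent. A derivative of $f_J$ of order less than $|J|$ is zero, or odd in $Y_J$, or a nonempty product of independent symmetric variables. It follows that $\E f^{(k)}=0$ for $k<d$. Furthermore,
\[
f_J=\chi(K^{-1/p}Y_J)\sum_{i=1}^K\prod_{l\in J\setminus\{l_J\}}\chi(Z_{i,l})^2 .
\]
By Jensen's inequality, $\|f_J\|_r\ge cK\|\chi(K^{-1/p}Y_J)\|_r$. As $K\to\infty$, we have $K^{1/p}\|\chi(K^{-1/p}Y_J)\|_r\to\|Y_J\|_r\ge cr^{1/p}$. For large $K$, therefore,
\begin{equation}\label{lower}
\|f\|_r\ge c\,r^{|\J|/p}K^{|\J|/q}.
\end{equation}

Let $A_0\in\R^{K^d}$ have entry $1$ at $(i_1,\dots,i_d)$ if $l\mapsto i_l$ is constant on each block of $\J$, and entry $0$ otherwise. Then $A_0$ is a subtensor of $A$, and $A$ is the sum of $d!$ copies of $A_0$ with permuted indices. Since $|A_0|_\J=|A_0|_q=K^{|\J|/q}$, we get
\[
K^{|\J|/q}\le|A|_\J\le|A|_q\le d!\,K^{|\J|/q}.
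\]
Together with \eqref{lower}, this proves (1). It also proves (2) if $|\K|<|\J|$.

Let now $|\K|\ge|\J|$, with $\K$ of a different type. Every partition $\K'$ of the type of $\K$ then has a block $S$ which splits some $J\in\J$. Sorted by the common index on $J$, the matrix $A_0^{\{S,S^c\}}$ is block diagonal with $K$ blocks, each of $\ell_q$-norm $K^{-1/q}|A_0|_q$. H\"older's inequality gives
\[
|A_0|_{\K'}\le|A_0|_{\{S,S^c\}}\le K^{1-2/p}K^{-1/q}|A_0|_q=K^{-1/p}|A_0|_q .
\]
Hence $|A|_\K\le d!\,r^{-d/p}|A|_\J$, which proves (2) in the remaining case.
\end{proof}

\section{The surface measure on \texorpdfstring{$\ell_p^n$}{lpn}-spheres}\label{sec:sph}

\subsection{Background and related work}
Let $\Sp:=\{\theta\in\R^n\colon|\theta|_p=1\}$. The cone measure $\mu_{p,n}$ is the law of $Z/|Z|_p$ for $Z\sim\mathcal N_p$, and the surface measure $\nu_{p,n}$ is the normalized Hausdorff measure. By \cite[Lem.~2]{NR03},
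\[
h:=\frac{d\nu_{p,n}}{d\mu_{p,n}}=\frac{\Sigma^{1/2}}{\int\Sigma^{1/2}\,d\mu_{p,n}},\qquad\Sigma(\theta):=\sum_{i=1}^n|\theta_i|^{2p-2}.
\]
Let $\Gamma_S(g)$ be defined like $\Gamma(g)$, with both points on $\Sp$. Then $\Gamma_S(g)\le\Gamma(g)$ for functions on $\R^n$. For smooth $g$, $\Gamma_S(g)$ is also at most the $\ell_q$-norm of the intrinsic gradient.

For $n\ge3$, G\"otze and Sambale \cite[Th.~4.2]{GS24} proved that
\begin{equation}\label{cone}
\Ent_{\mu_{p,n}}(|g|^q)\le C_pn^{-q/p}\int\Gamma_S(g)^q\,d\mu_{p,n}.
\end{equation}
They state this for smooth $g$ and gradients, but their argument gives \eqref{cone} for all Lipschitz $g$. Indeed, $u(x):=g(x/|x|_p)$ satisfies $\Gamma(u)(x)\le2|x|_p^{-1}\Gamma_S(g)(x/|x|_p)$. One applies the $\LS$-inequality for $\mathcal N_p$ to $u$, after a cutoff at the origin which is harmless as $n>q$. It remains to use that $|Z|_p$ is independent of $Z/|Z|_p$ and that $\E|Z|_p^{-q}\le3n^{-q/p}$ \cite[Lem.~A.2]{GS24}.

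In \cite[Sect.~4.2]{GS24} it is asked whether $\nu_{p,n}$ satisfies an inequality of the same order. Lacking it, the higher order bounds for $\nu_{p,n}$ in \cite[Cor.~4.6]{GS24} need centering and moment assumptions with respect to $\mu_{p,n}$.

\subsection{An \texorpdfstring{$\LS$}{LSq}-inequality}

\begin{theorem}\label{thm:surf}
For $n\ge3$ and every Lipschitz function $g\colon\Sp\to\R$,
\[
\Ent_{\nu_{p,n}}(|g|^q)\le C_p\,n^{-1/(p-1)}\int\Gamma_S(g)^q\,d\nu_{p,n}.
\]
\end{theorem}

The order in $n$ is optimal: apply \eqref{mom} with $r=p$ to $g=\theta_1$, and note that $\int|\theta_1|^pd\nu_{p,n}=1/n$. The proof is a perturbation argument in the manner of \cite{AS94}. For $p>2$ the oscillation of $\log h$ grows with $n$, but its Lipschitz constant is much smaller than $n^{1/p}$.

\begin{proof}
Write $\mu=\mu_{p,n}$ and $\nu=\nu_{p,n}$, and note that $q/p=1/(p-1)$. On $\Sp$ we have $n^{2/p-1}\le\Sigma\le1$, while $\int\Sigma\,d\mu\le C_pn^{2/p-1}$ by \cite[Lem.~A.3]{GS24}. Hence $h\ge c_p$. Since $(2p-3)q\ge2p-2$, we also have
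\[
\Gamma_S(\log h)\le(p-1)\frac{|\theta|_{(2p-3)q}^{2p-3}}{|\theta|_{2p-2}^{2p-2}}\le\frac{p-1}{|\theta|_{2p-2}}\le(p-1)n^{\frac1p-\frac1{2p-2}}\le(p-1)n^{\frac1{2p}}.
\]

Choose $b\in\R$ such that $u:=(g-b)h^{1/q}$ has $\mu$-mean zero. Put
\[
a:=\|g-b\|_{L^q(\nu)}=\|u\|_{L^q(\mu)},\qquad E:=\|\Gamma_S(g)\|_{L^q(\nu)},\qquad E':=\|\Gamma_S(u)\|_{L^q(\mu)}.
\]
The product rule gives $E'\le E+(p-1)n^{1/(2p)}a$. The case $r=q$ of \eqref{mom} is valid on any metric probability space \cite[Th.~2.1]{BZ05}, so \eqref{cone} implies $a\le C_pn^{-1/p}E'$. Thus there is $n_0=n_0(p)$ such that, for $n\ge n_0$,
\[
E'\le2E,\qquad a\le C_pn^{-1/p}E .
\]
Using \eqref{cone} and $h\ge c_p$, we obtain
\[
\Ent_\nu(|g-b|^q)=\Ent_\mu(|u|^q)-\int|g-b|^q\log h\,d\nu\le C_pn^{-q/p}(E')^q+C_pa^q\le C_pn^{-q/p}E^q .
\]
Lemma \ref{lem:roth} now proves the claim for $n\ge n_0$. For $n<n_0$ we have $c_p\le h\le C_p$. Then the claim follows from \eqref{cone} and the Holley--Stroock bound $\Ent_\nu\le(\max h)\,\Ent_\mu$ \cite{HS87}.
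\end{proof}

\subsection{Concentration inequalities}
By \eqref{cone} and Theorem \ref{thm:surf}, both measures satisfy \eqref{LSq} on $\R^n$ with $\sigma=C_pn^{-1/p}$. Multiplying $f$ by a smooth cutoff which equals $1$ near the sphere, we arrive at the following result.

\begin{corollary}
Let $n\ge3$, let $\mu$ be either $\mu_{p,n}$ or $\nu_{p,n}$, and let $f$ be of class $\mathcal C^d$ in a neighbourhood of $\Sp$. Then Theorem \ref{thm:main} and Corollary \ref{cor:tail} hold with $\sigma=C_pn^{-1/p}$, all means and norms being taken with respect to $\mu$. In particular, if $f$ is a polynomial of degree at most $d$ and $r\ge2$, then
\[
\mu\Big(|f-\E f|>C_{p,d}\sum_{k=1}^dn^{-k/p}\sum_{\J\in P_k}r^{|\J|/p}\log^{k-|\J|}(er)\,|\E f^{(k)}|_\J\Big)\le e^{-r}.
\]
\end{corollary}

\appendix
\section{Auxiliary tools}

We include a proof of the following version of Rothaus' lemma \cite{Rot85}; for its $L^q$-form see also \cite{BZ05}.

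\begin{lemma}\label{lem:roth}
For every bounded measurable function $g$ on a probability space and every $b\in\R$,
\[
\Ent(|g|^q)\le C_q\big(\Ent(|g-b|^q)+\|g-b\|_q^q\big).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume that $v:=g-b$ satisfies $\|v\|_q=1$. Put $a:=|b|+1$ and $\psi(s):=s^q\log s^q-s^q+1$. The variational formula for the entropy gives $\Ent(|g|^q)\le a^q\,\E\psi(|g|/a)$. Since $\psi$ vanishes to second order at $1$ and $q\le2$, we have $\psi(s)\le C|s-1|^q\log(e+|s-1|)$ for $s\ge0$. Moreover, $||g|-a|\le|v|+1$ and $a\ge1$. Therefore
\[
\Ent(|g|^q)\le C\,\E(|v|+1)^q\log(e+1+|v|)\le C\big(1+\E|v|^q\log|v|^q\big),
\]
and the last expectation equals $\Ent(|v|^q)$.
\end{proof}

\end{document}
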